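\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}_m}
\newcommand{\cJ}{\mathcal{J}_m}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proofend}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{Dimension reduction in spatial regression without mixing: the effective sample size of a single map}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We determine the minimax rate for estimating the effective dimension reduction (EDR) space from one realization of a stationary Gaussian field of covariates, when the link is unknown and the errors have arbitrary spatial dependence. For every spectral measure, the rate is governed by the sum of the square roots of the spectral masses of the Fourier cells. It is attained by a filtered kernel extension of SAVE. On a growing region we obtain the parametric rate for every measurable link and every spectral density, however long the memory. On a bounded region we obtain a necessary and sufficient condition for consistent estimation.

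\bigskip

\noindent\textbf{AMS subject classifications:} 62G05, 62G20, 62M30, 62C20.

\noindent\textbf{Key words:} SAVE; spatial data; long memory; infill asymptotics; minimax rate.

\section{Introduction}

We study the spatial form of the regression model of Li \cite{Li},
\begin{equation}\label{model}
Y_\bi=g(\beta_1^TX_\bi,\dots,\beta_N^TX_\bi,\varepsilon_\bi,\eta_\bi),\qquad \bi\in\Z^L.
\end{equation}
Here $X_\bi\in\R^d$ is the covariate at site $\bi$, the response $Y_\bi$ is real, $1\le N<d$, the $\beta_j$ are linearly independent and $g$ is unknown. The errors $\varepsilon_\bi$ are spatially dependent, while the $\eta_\bi$ are i.i.d. The object of interest is the EDR space $\cS$ spanned by the $\beta_j$. For independent data it can be estimated by sliced inverse regression (SIR) \cite{Li}, by sliced average variance estimation (SAVE) \cite{Cook,LiZhu}, or by the Fourier method \cite{ZZ}. For spatial data, Loubes and Yao \cite{LY} studied kernel SIR, Affossogbe, Nkiet and Ogouyandjou \cite{ANO} studied kernel SAVE, and a version of SIR with spatial lags was proposed in \cite{MON}.

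The theory in \cite{ANO,LY} needs a growing region and fast enough decay of strong mixing coefficients. This leaves out two basic situations of spatial statistics: fields with long memory, and a bounded region sampled more and more finely. In the second situation sample moments have random limits and the usual estimators are inconsistent \cite{Lahiri}. What is known there concerns mainly the linear model. Robinson and Hidalgo \cite{RH} obtained the parametric rate under long memory by weighting frequencies. Datta and Stein \cite{DS} considered Gaussian fields of Mat\'ern type on a bounded region of $\R^L$. They showed that differencing recovers the slope if the smoothness of the covariate exceeds that of the error by less than $L/2$, and that nothing does if the excess is larger than $L/2$; see also \cite{GOD,Huang}. We know of no corresponding result for the EDR space.

In this paper we find how much information on $\cS$ one map contains when nothing is assumed about the dependence of the errors. Suppose that a cube of $n$ sites is observed. Cut the frequency torus into $n$ equal cells, and let $F_k$ be the spectral mass of $X$ in the $k$-th cell. We prove that the minimax rate is $\nu^{-1/2}$, where
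\[
\nu=\min_{|u|=1}\Big(\sum_k\sqrt{u^TF_ku}\Big)^2 .
\]
This holds in finite samples for every stationary Gaussian vector field, with no mixing, separability or spectral regularity. On a growing region, $\nu$ is of order $n$ whenever $X$ has a spectral density. On a bounded region, consistent estimation is possible exactly when the corresponding series of square roots diverges for every $u\ne0$.

Several ingredients are borrowed. Without its filter, our estimator is essentially that of \cite{ZZ}, which rests on integration by parts as in \cite{HS}. The filter is a form of the half-whitening of communication theory \cite{Costas}, built from Lewis weights \cite{Lewis}. The lower bound is a Cameron--Martin argument. It is related to the question, studied in \cite{Steinwart}, of whether a Gaussian process has its paths in a reproducing kernel Hilbert space of bounded functions, and for Mat\'ern fields the impossibility of consistency is already in \cite{DS}. The new point is that a single filter matches this linear obstruction for all smooth links and all error fields at once.

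Two restrictions should be noted. Our covariates are Gaussian, the standard setting for the design conditions of SAVE, whereas those of \cite{ANO} are bounded. Also, for a general field the optimal filter needs the $F_k$ up to constant factors. For power-law spectra a fixed difference filter suffices.

Section 2 defines the estimator. Section 3 states the assumptions and the results, and Section 4 contains the proofs.

\section{Filtered kernel estimation based on spatial data}

We observe $(X_\bi,Y_\bi)$ on $\cI=\{1,\dots,m\}^L$, where $m\ge4$, and put $n=m^L$. The inner cube $\cJ=\{\bi: m/4<i_l\le 3m/4\text{ for all }l\}$ has $n_0\asymp n$ points. Sums over sites run over $\cJ$ unless stated otherwise. We write $\iota=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix and $\preceq$ for the order of symmetric matrices. The letter $c$ denotes positive constants that depend only on $d$ and $L$.

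Let $X$ be centered and stationary, with covariance matrix $\Sigma$. Let $F$ be the real part of its spectral measure on the torus $(\R/2\pi\Z)^L$, so that
\[
\E(u^TX_{\mathbf 0}\,u^TX_\bh)=\int e^{\iota\bh^T\lambda}\,u^TF(d\lambda)u,\qquad u\in\R^d .
\]
Lebesgue measure on the torus is normalized to mass one. For $k\in(\Z/m\Z)^L$, put $\lambda_k=2\pi k/m$, $Q_k=\lambda_k+[-\pi/m,\pi/m)^L$ and $F_k=F(Q_k)$. We define a norm on $\R^d$, its dual norm, and the \emph{effective sample size} by
\begin{equation}\label{ess}
\|u\|_m=\sum_k\sqrt{u^TF_ku},\qquad \|v\|_m^*=\max_{\|u\|_m\le1}u^Tv,\qquad \nu_m=\min_{|u|=1}\|u\|_m^2 .
\end{equation}

A \emph{filter} is a nonnegative even trigonometric polynomial $a(\lambda)=\sum_{|\bh|_\infty\le m/4}a_\bh e^{\iota\bh^T\lambda}$ such that $W=\int a\,dF$ is invertible. For $\bi\in\cJ$ the vector $V_\bi=\sum_\bh a_\bh X_{\bi+\bh}$ is observed, and $\E(V_\bi X_\bi^T)=W$. The quality of the filter is measured by
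\[
\sigma_a(v)^2=\max_k\int_{Q_k}a(\lambda)^2\,v^TW^{-1}F(d\lambda)W^{-1}v,\qquad \nu(a)=\min_{|v|=1}\sigma_a(v)^{-2}.
\]
Put $\widehat W=n_0^{-1}\sum V_\bi X_\bi^T$, $U_\bi=W^{-1}V_\bi$ and $\widehat U_\bi=\widehat W^{-1}V_\bi$, with a generalized inverse if necessary. Let $K(z)=e^{-|z|^2/2}$ on $\R^{d+1+L}$, and let $Z_\bi=(X_\bi,Y_\bi,\bi/m)$. Our estimator is the matrix
\begin{equation}\label{est}
\widehat\Gamma=\frac1{n_0^2}\sum_{\bi,\bj}K(Z_\bi-Z_\bj)\Big\{I_d+(\widehat U_\bi+X_\bi-X_\bj)(\widehat U_\bj+X_\bj-X_\bi)^T\Big\}.
\end{equation}
The bandwidth is fixed, and rescaling $a$ does not change $\widehat\Gamma$. We denote by $\widehat P_j$ the orthogonal projector onto the span of the $j$ leading eigenvectors of $\widehat\Gamma$, and by $P$ the projector onto $\cS$. The dimension is estimated by the number $\widehat N$ of eigenvalues larger than $b_m$, where $b_m\to0$ and $b_m\nu(a)\to\infty$.

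For the analysis we use a Fourier form of \eqref{est}. Let $\gamma$ be the standard Gaussian law of $w=(\xi,t,\theta)\in\R^d\times\R\times\R^L$. For a $\mathbb C^d$-valued function $G$ of $w$, write
\[
\|G\|_\gamma^2=\int|G|^2d\gamma,\qquad GG^*=\mathrm{Re}\int G\,\overline G^T d\gamma .
\]
We regard $G$ as the operator $h\mapsto\mathrm{Re}\int G\,\overline h\,d\gamma$ with values in $\R^d$. Its range is the orthogonal complement of $\{v:v^TG=0\}$. A Gaussian integration gives $\widehat\Gamma=\widehat G\widehat G^*$, where
\[
\widehat G(w)=\frac1{n_0}\sum_\bi(\widehat U_\bi-\iota\xi)\,e^{\iota w^TZ_\bi}.
\]
We write $\widetilde G$ for the same expression with $U_\bi$ in place of $\widehat U_\bi$. When $a=1$, the terms of order zero and one in $\xi$ are the inverse moments used by SIR and by SAVE.

Finally, let $\varphi_t(x,e)=\E\exp\{\iota t\,g(\beta_1^Tx,\dots,\beta_N^Tx,e,\eta_{\mathbf 0})\}$. When $\varphi_t$ is Lipschitz in $x$, the matrix of interest is $\Gamma_m=G_mG_m^*$, where
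\[
G_m(w)=\frac1{n_0}\sum_\bi\nabla_x\varphi_t(X_\bi,\varepsilon_\bi)\,e^{\iota(\xi^TX_\bi+\theta^T\bi/m)} .
\]
This matrix is random, but its range always lies in $\cS$. Its $N$-th largest eigenvalue $\ell_m$ is the strength of the weakest EDR direction in the observed map.

\section{Assumptions and results}

We shall use the following conditions.

\bigskip

\noindent\textbf{Assumption 3.1.} $X$ is a centered stationary Gaussian field, $\Sigma$ is invertible, and the units are chosen so that $\|\Sigma\|\le1$.

\bigskip

\noindent\textbf{Assumption 3.2.} The fields $X$, $\varepsilon$ and $\eta$ are independent, the $\eta_\bi$ are i.i.d., the $\varepsilon_\bi$ take values in a Euclidean space, and $g$ is measurable. The joint law of the $\varepsilon_\bi$ is arbitrary.

\bigskip

\noindent\textbf{Assumption 3.3.} For some $\Lambda\ge1$ and all $t,e$, the function $\varphi_t(\cdot,e)$ is Lipschitz with constant $\Lambda(1+|t|)$.

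\bigskip

\noindent\textbf{Assumption 3.4.} The $\varepsilon_\bi$ have a common law, and $\cS$ is minimal: there is no nonzero $v\in\cS$ such that all the functions $x\mapsto\E\varphi_t(x,\varepsilon_{\mathbf 0})$, $t\in\R$, are invariant under translations along $v$, up to null sets.

\bigskip

\noindent\textbf{Assumption 3.5} (growing region). The model does not depend on $m$, $\E(X_{\mathbf 0}X_\bh^T)\to0$ as $|\bh|\to\infty$, and $\varepsilon$ is stationary and ergodic.

\bigskip

\noindent\textbf{Assumption 3.6} (bounded region). $X_\bi=X(\bi/m)$ and $\varepsilon_\bi=\varepsilon(\bi/m)$, where $X(\cdot)$ is a stationary Gaussian field on $\R^L$ with continuous paths, and $\varepsilon(\cdot)$ is independent of $X(\cdot)$, jointly measurable and continuous in probability. Nothing else depends on $m$.

\bigskip

\noindent Assumption 3.3 covers links that are Lipschitz in the indices. It also covers discrete responses, for example logistic models with a spatial random effect. In the lower bounds we use the submodel
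\begin{equation}\label{pl}
Y_\bi=\beta_1^TX_\bi+g_0(\beta_2^TX_\bi,\dots,\beta_N^TX_\bi)+\varepsilon_\bi
\end{equation}
with any fixed $g_0$. We denote by $\mathrm{KL}_m(u)$ the Kullback--Leibler divergence between the laws of the sample under $\beta_1+u$ and under $\beta_1$.

\begin{theorem}\label{th1}
Under Assumptions 3.1--3.3, the following statements hold.

\noindent (i) For every filter $a$ and every $v\in\R^d$,
\[
\E\|v^T(\widetilde G-G_m)\|_\gamma^2\le c\Lambda^2\sigma_a(v)^2,\qquad
\E\big(\ell_m\|\widehat P_N-P\|^2\big)\le c\Lambda^2\min\{1,\nu(a)^{-1}\}.
\]
(ii) There is a filter $a^*$, depending only on the $F_k$, such that $\sigma_{a^*}(v)\le c\|v\|_m^*$ for all $v$. In particular $\nu(a^*)\ge\nu_m/c$.

\noindent (iii) There is a stationary Gaussian error field of variance one for which $\mathrm{KL}_m(u)\le c\|u\|_m^2$ for all $u$.

\noindent (iv) For $m\ge m_0(d,L)$,
\[
c^{-1}\min\{1,\nu_m^{-1}\}\le\inf_{\widehat P}\,\sup\,\E\big(\ell_m\|\widehat P-P\|^2\big)\le c\min\{1,\nu_m^{-1}\}.
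\]
Here the law of $X$ is fixed, the infimum is over all estimators, and the supremum is over all models \eqref{model} that satisfy Assumptions 3.2 and 3.3 with $\Lambda=2$.
\end{theorem}

Parts (i)--(iii) match in each direction separately, so covariates of different roughness are allowed. When $F_k=p_k\Sigma$, the filter $a^*$ is a regularized version of $p_k^{-1/2}$, and the least favorable errors have spectral masses roughly proportional to $p_k^{1/2}$. If $a^*$ is computed from working matrices that are within a constant factor of the $F_k$ in the order $\preceq$, only the constant in (ii) changes.

On a growing region no smoothness of the link is needed.

\begin{theorem}\label{th2}
Suppose that Assumptions 3.1, 3.2, 3.4 and 3.5 hold, and let $f$ be the density of the absolutely continuous part of $F$. Then $\nu_m\to\infty$ and
\[
\frac{\nu_m}{n}\longrightarrow\min_{|u|=1}\Big(\int\sqrt{u^Tf(\lambda)u}\,d\lambda\Big)^2 .
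\]
For any filters with $\nu(a)\to\infty$, we have $\Pb(\widehat N=N)\to1$ and $\|\widehat P_{\widehat N}-P\|=O_p(\nu(a)^{-1/2})$. In particular, $a^*$ gives the rate $n^{-1/2}$ whenever $X$ has a spectral density.
\end{theorem}

Thus the minimax rate is parametric if and only if no $u^TX$, $u\ne0$, has a singular spectral measure. Let
\[
a_p(\lambda)=\Big(\sum_{l=1}^L(2-2\cos\lambda_l)\Big)^p
\]
be the $p$-th power of the discrete Laplacian. If $X$ has a spectral density that is $O(|\lambda|^{-4p})$, then $a_p^2f$ is bounded, so $\nu(a_p)^{-1}=O(n^{-1})$. Hence this fixed filter handles the usual long memory models.

We turn to a bounded region. Let $\Phi$ be the real part of the spectral measure of $X(\cdot)$, and put $\Phi_j=\Phi(2\pi j+[-\pi,\pi)^L)$ for $j\in\Z^L$. Define the linear space
\[
\cN=\Big\{u\in\R^d:\ \sum_{j\in\Z^L}\sqrt{u^T\Phi_ju}<\infty\Big\}.
\]
One map only explores the link where the fields go. Let $\mathcal E(s)$ be the span of the real and imaginary parts of $\nabla_x\varphi_t(X(s),\varepsilon(s))$, $t\in\R$. The \emph{visited EDR space} $\cS_0\subset\cS$ is the smallest space that contains $\mathcal E(s)$ for almost every $s\in D=[1/4,3/4]^L$. Let $P_0$ be its projector.

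\begin{theorem}\label{th3}
Suppose that Assumptions 3.1--3.3 and 3.6 hold, and that $\nabla_x\varphi_t(x,e)$ is continuous in $(t,x,e)$.

\noindent (i) We have $\nu_m\to\infty$ if and only if $\cN=\{0\}$. For any filters with $\nu(a)\to\infty$, and thus for $a^*$ when $\cN=\{0\}$,
\[
\Pb(\widehat N=\dim\cS_0)\to1,\qquad \|\widehat P_{\widehat N}-P_0\|=O_p(\nu(a)^{-1/2}).
\]
(ii) Whatever $\cN$ is, the orthogonal projection of $\cS_0$ onto $\cN^\perp$ can be estimated consistently.

\noindent (iii) If $\cN\ne\{0\}$, there is one stationary, mean square continuous Gaussian error field for which $\sup_m\mathrm{KL}_m(u)<\infty$ for all $u\in\cN$. So no estimator of $\cS$ is consistent in \eqref{pl}, even if $g_0$ and the laws of $X$ and $\varepsilon$ are known.

\noindent (iv) Suppose that the values of $X(\cdot)$ at distinct points have a joint density. Suppose also that for every $e$ and every nonzero $v\in\cS$, the set $\{x:v^T\nabla_x\varphi_t(x,e)=0\text{ for all }t\}$ is Lebesgue null. Then $\cS_0=\cS$ almost surely.
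\end{theorem}

The condition on the link in (iv) holds, for example, if $Y=g_1(\beta_1^TX,\dots,\beta_N^TX)+\varepsilon$ with $g_1$ real analytic and not invariant in any direction. For fields of Mat\'ern type, nothing needs to be known about the covariance.

\begin{corollary}\label{cor}
Suppose that Assumptions 3.1, 3.2 and 3.6 hold, and that $X(\cdot)$ has a Hermitian spectral density whose eigenvalues lie between two positive multiples of $(1+|\lambda|)^{-2\alpha-L}$, with $\alpha>0$. Then
\[
\nu_m\asymp n^{1-2\alpha/L}\ \text{ if }\alpha<L/2,\qquad \nu_m\asymp(\log n)^2\ \text{ if }\alpha=L/2,\qquad \nu_m\asymp1\ \text{ if }\alpha>L/2 .
\]
Take the filter $a_p$ with an integer $p\ge L/2$, and $b_m=1/\log m$. Assume that $\alpha<L/2$ or $\alpha=p=L/2$.

\noindent (i) We have $\nu(a_p)^{-1}=O(\nu_m^{-1})$. So the conclusion of Theorem \ref{th3}(i) holds at the optimal rate for the links of that theorem.

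\noindent (ii) That conclusion persists if the covariate is $X(s)+R(s)$, where $R$ is any random field with $C^{2p}$ paths such that $(R,\varepsilon)$, $X$ and $\eta$ are independent.

\noindent (iii) Let $\alpha<L/2$ and $p=L$, and let $g$ be any measurable link satisfying Assumption 3.4. Then $\widehat\Gamma$ converges in probability to a random matrix $\Gamma$ whose range lies in $\cS$, and the range of $\E\Gamma$ is $\cS$. On the event that $\Gamma$ has rank $N$, $\|\widehat P_N-P\|=O_p(\nu_m^{-1/2})$.
\end{corollary}

In the plane, the five-point Laplacian is therefore rate optimal over the whole range $\alpha\le1$ in which consistency is possible. Part (ii) allows a non-Gaussian trend that is confounded with the errors. Part (iii) is only a partial result, since we do not describe the event on which $\Gamma$ has rank $N$. Its probability is positive when $N=1$. It cannot be expected to equal one in general, because a binary map may be constant.

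\section{Proofs}

\subsection{Preliminary results}

\begin{lemma}[large sieve, as in Gallagher \cite{Gallagher}]\label{sieve}
If $h(\lambda)=\sum_{\bi\in\cI}x_\bi e^{\iota\bi^T\lambda}$, then $\sum_k\sup_{Q_k}|h|^2\le cn\sum_{\bi\in\cI}|x_\bi|^2$.
\end{lemma}

\noindent\textit{Proof.} On an interval of length $2\pi/m$, we have $\sup|h|^2\le cm\int(|h|^2+m^{-2}|h'|^2)$. Apply this in each coordinate, sum over the cells and use Parseval's identity. Each differentiation multiplies the coefficients by at most $m$. \proofend

Fix a filter and a unit vector $v$. We can write $X_\bi=A_\bi^T\zeta$ and $v^TU_\bi=y_\bi^T\zeta$, where $\zeta$ is a finite-dimensional standard Gaussian vector and $A_\bi^TA_\bi=\Sigma$. Put $r_{\bi\bj}=A_\bj^Ty_\bi=\E(X_\bj\,v^TU_\bi)$, and note that $r_{\bi\bi}=v$. The spectral measure of $v^TU$ gives mass at most $\sigma_a(v)^2$ to each cell. By Lemma \ref{sieve}, for all complex numbers $x_\bi$,
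\begin{equation}\label{bessel}
\Big|\sum_\bi x_\bi y_\bi\Big|^2\le\kappa\sum_\bi|x_\bi|^2,\qquad\text{where }\kappa=cn\,\sigma_a(v)^2\le \frac{cn}{\nu(a)}.
\end{equation}
Since $\|A_\bi\|\le1$, this inequality and its dual form give
\begin{equation}\label{dual}
1\le|y_\bi|^2\le\kappa,\qquad\sum_\bi|r_{\bi\bj}|^2\le d\kappa .
\end{equation}
For a Lipschitz vector field $\psi(\zeta)$, put $\delta(\psi)=\zeta^T\psi-\operatorname{div}\psi$. We recall the identity (\cite{Nualart}, Proposition 1.3.1)
\begin{equation}\label{skor}
\E\,\delta(\psi)\overline{\delta(\psi')}=\E\,\psi^T\overline{\psi'}+\E\tr\big(D\psi\,\overline{D\psi'}\big),
\end{equation}
where $D\psi$ is the Jacobian matrix. The next lemma takes the place of a mixing inequality.

\begin{lemma}\label{stein}
For Lipschitz functions $f_\bi:\R^d\to\mathbb C$ and $v\in\R^d$,
\[
\E\Big|\frac1{n_0}\sum_\bi v^T\{U_\bi f_\bi(X_\bi)-\nabla f_\bi(X_\bi)\}\Big|^2\le c\,\sigma_a(v)^2\max_\bi\E\big\{|f_\bi(X_\bi)|^2+|\nabla f_\bi(X_\bi)|^2\big\}.
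\]
\end{lemma}

\noindent\textit{Proof.} We may assume that $|v|=1$. Since $r_{\bi\bi}=v$, the sum equals $\delta(\psi)$ with $\psi=\sum f_\bi(X_\bi)y_\bi$. By \eqref{bessel}, $|\psi|^2\le\kappa\sum|f_\bi(X_\bi)|^2$. Apply \eqref{bessel} also to each column of $D\psi=\sum y_\bi(A_\bi\nabla f_\bi(X_\bi))^T$. This bounds the squared Hilbert--Schmidt norm of $D\psi$ by $\kappa\sum|\nabla f_\bi(X_\bi)|^2$. We conclude by \eqref{skor}. \proofend

Two reductions will be used throughout. They need only Assumptions 3.1 and 3.2. First, put
\begin{equation}\label{fi}
f_\bi(x)=\varphi_t(x,\varepsilon_\bi)\,e^{\iota(\xi^Tx+\theta^T\bi/m)}.
\end{equation}
Given $X$ and $\varepsilon$, the variables $e^{\iota w^TZ_\bi}-f_\bi(X_\bi)$ are independent and centered, with variance at most one. Hence, by \eqref{dual},
\begin{equation}\label{nugget}
\widetilde G(w)=\frac1{n_0}\sum_\bi(U_\bi-\iota\xi)f_\bi(X_\bi)+\rho(w),\qquad\E|v^T\rho(w)|^2\le c(1+|\xi|^2)\sigma_a(v)^2 .
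\end{equation}
Second, put $\Delta=W^{-1}\widehat W-I_d=n_0^{-1}\sum(U_\bi X_\bi^T-I_d)$. Apply Lemma \ref{stein} to the coordinate functions, and use $\widehat U_\bi=(I_d+\Delta)^{-1}U_\bi$. This gives
\begin{equation}\label{Delta}
\E\|\Delta\|^2\le\frac c{\nu(a)},\qquad\|\widehat G-\widetilde G\|_\gamma\le2\|\Delta\|\big(\|\widetilde G\|_\gamma+\sqrt d\big)\quad\text{if }\|\Delta\|\le\tfrac12 .
\end{equation}

For links that are only measurable, we need the smallest eigenvalue $\vartheta_{\bi\bj}$ of the covariance matrix of the vector $(X_\bi,X_\bj)\in\R^{2d}$.

\begin{lemma}\label{rough}
Suppose that Assumptions 3.1 and 3.2 hold, that the $\varepsilon_\bi$ have a common law and that $\nu(a)\to\infty$. Suppose that for some fixed $R_0\ge0$, uniformly in unit vectors $v$,
\begin{equation}\label{H}
\sum_{|\bi-\bj|>R_0}\vartheta_{\bi\bj}^{-1}=O(n^2),\qquad\sum_{|\bi-\bj|>R_0}\vartheta_{\bi\bj}^{-1}|r_{\bi\bj}|^2=O\big(n^2/\nu(a)\big).
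\end{equation}
For a measurable function $h$ with $|h|\le2$, let $\|h\|_4$ be the $L^4$ norm of $h(X_{\mathbf 0},\varepsilon_{\mathbf 0})$, and put $T_m(h)=n_0^{-1}\sum U_\bi h(X_\bi,\varepsilon_\bi)e^{\iota\theta^T\bi/m}$. Then, uniformly in $h$ and $\theta$,
\[
\E|T_m(h)|^2=O\big(\nu(a)^{-1}+\|h\|_4^2\big),\qquad\E\|(I_d-P)\widetilde G\|_\gamma^2=O\big(\nu(a)^{-1}\big).
\]
\end{lemma}

\noindent\textit{Proof.} We condition on $\varepsilon$. The bounds below involve no norms of derivatives, so by mollification we may assume that all functions are smooth in $x$. Call a pair of sites far if $|\bi-\bj|>R_0$, and near otherwise. There are $O(n)$ near pairs. For a far pair and $z,z'\in\R^{2d}$, two Gaussian integrations by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{ibp}
|\E\,\partial_z\partial_{z'}H(X_\bi,X_\bj)|\le\sqrt2\,|z||z'|\,\vartheta_{\bi\bj}^{-1}\big(\E|H(X_\bi,X_\bj)|^2\big)^{1/2}.
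\end{equation}

Let $h_\bi=h(\cdot,\varepsilon_\bi)e^{\iota\theta^T\bi/m}$ and $H(x,x')=h_\bi(x)\overline{h_\bj(x')}$. Integration by parts in $\zeta$ gives
\[
\E(v^TU_\bi\,v^TU_\bj\,H)=y_\bi^Ty_\bj\,\E H+\E\,\partial_{(v,r_{\bi\bj})}\partial_{(r_{\bj\bi},v)}H .
\]
The first terms on the right add up to $\E|\sum h_\bi(X_\bi)y_\bi|^2\le4n\kappa$. For a near pair, the identity itself and \eqref{dual} bound the second term by $8\kappa$. For a far pair, \eqref{ibp} bounds it by
\[
c\,\vartheta_{\bi\bj}^{-1}(1+|r_{\bi\bj}|^2+|r_{\bj\bi}|^2)\big(\E|h_\bi(X_\bi)|^4\,\E|h_\bj(X_\bj)|^4\big)^{1/4}.
\]
The mean of the last factor over $\varepsilon$ is at most $\|h\|_4^2$. The first claim now follows from \eqref{H}.

Next let $v\perp\cS$, and take $f_\bi$ as in \eqref{fi}. Then $v^T\nabla f_\bi=\iota(v^T\xi)f_\bi$, and this remains true when $\varphi_t$ is mollified. So $\delta_\bi:=v^T(U_\bi-\iota\xi)f_\bi(X_\bi)$ equals $\delta(f_\bi(X_\bi)y_\bi)$. With $H(x,x')=f_\bi(x)\overline{f_\bj(x')}$, identity \eqref{skor} reads
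\[
\E\,\delta_\bi\overline{\delta_\bj}=y_\bi^Ty_\bj\,\E H+\E\,\partial_{(r_{\bj\bi},0)}\partial_{(0,r_{\bi\bj})}H .
\]
The first terms add up to at most $n\kappa$. The second term is at most $c\kappa(1+|\xi|^2)$ for a near pair, and at most $c\,\vartheta_{\bi\bj}^{-1}|r_{\bi\bj}||r_{\bj\bi}|$ for a far pair. We use \eqref{H} and \eqref{nugget}, and integrate with respect to $\gamma$. \proofend

\begin{lemma}[Lewis weights]\label{lewis}
There are numbers $\tau_k\ge0$ with sum one, vanishing only where $F_k=0$, such that $M=\sum_{F_k\ne0}F_k/\tau_k$ satisfies
\[
F_k\preceq d\,\tau_k^2M\quad\text{for all }k,\qquad u^TMu\le d\,\|u\|_m^2\quad\text{for all }u .
\]
\end{lemma}

\noindent\textit{Proof.} Discard the cells with $F_k=0$ and minimize $\log\det M$ over the open simplex. Since $M\succeq\Sigma$ and $M\succeq F_k/\tau_k$, this function tends to infinity at the boundary, so a minimizer exists. At the minimizer, $\tr(M^{-1}F_k)/\tau_k^2$ does not depend on $k$. Multiplying by $\tau_k$ and summing shows that its value is $d$. This gives the first inequality. It implies $u^TF_ku/\tau_k\le(d\,u^TMu)^{1/2}(u^TF_ku)^{1/2}$, and summation over $k$ gives the second. \proofend

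\begin{lemma}\label{pert}
Let $G$ be a random operator into $\R^d$, and let $P_G$ be the projector onto its range. Suppose that $\|G'_m-G\|_\gamma\to0$ in probability and $\|(I_d-P_G)G_m'\|_\gamma=O_p(\varrho_m)$. Let $b_m\to0$ and $b_m/\varrho_m^2\to\infty$, and let $P'_m$ be the projector onto the eigenvectors of $G_m'G_m'^*$ with eigenvalue larger than $b_m$. Then $P_m'$ has the rank of $G$ with probability tending to one, and $\|P'_m-P_G\|=O_p(\varrho_m)$.
\end{lemma}

\noindent\textit{Proof.} Let $j$ be the rank of $G$. The $(j+1)$-th singular value of $G_m'$ is $O_p(\varrho_m)$. If $j\ge1$, the $j$-th singular value $s_j$ has a positive limit. This proves the claim on the rank. When the ranks agree, $\|P_m'-P_G\|=\|(I_d-P_G)P_m'\|\le\|(I_d-P_G)G_m'\|_\gamma/s_j$. \proofend

\subsection{Proof of Theorem 3.1}

\noindent$\bullet$ \textit{Part (i).} The functions \eqref{fi} satisfy $|f_\bi|\le1$ and $|\nabla f_\bi|\le\Lambda(1+|t|)+|\xi|$. By \eqref{nugget},
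\[
\widetilde G(w)-G_m(w)=\frac1{n_0}\sum_\bi\{U_\bi f_\bi(X_\bi)-\nabla f_\bi(X_\bi)\}+\rho(w).
\]
Apply Lemma \ref{stein} conditionally on $\varepsilon$ and integrate with respect to $\gamma$. This gives the first bound.

The operator $G_m$ has rank at most $N$, so the $(N+1)$-th singular value of $\widehat G$ is at most $\|\widehat G-G_m\|_\gamma$. Hence $(I_d-\widehat P_N)G_m$ has operator norm at most $2\|\widehat G-G_m\|_\gamma$. If $\ell_m>0$, the range of $G_m$ is $\cS$. It follows that in all cases
\[
\sqrt{\ell_m}\,\|\widehat P_N-P\|=\sqrt{\ell_m}\,\|(I_d-\widehat P_N)P\|\le2\|\widehat G-G_m\|_\gamma .
\]
Since $\|G_m\|_\gamma\le c\Lambda$, inequality \eqref{Delta} gives $\|\widehat G-G_m\|_\gamma\le2\|\widetilde G-G_m\|_\gamma+c\Lambda\|\Delta\|$ when $\|\Delta\|\le1/2$. The complementary event has probability at most $c/\nu(a)$, and the loss never exceeds $\ell_m\le c\Lambda^2$. The second bound follows.

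\bigskip

\noindent$\bullet$ \textit{Part (ii).} Let $\omega(\lambda)=\prod_l(1+m|\lambda_l|)^{-2}$, where $|\lambda_l|$ is the distance from the $l$-th coordinate to $2\pi\Z$. Then $\omega(\lambda+\mu)\ge\omega(\lambda)\omega(\mu)$ and $\int\omega\le c/n$. With the weights of Lemma \ref{lewis}, define the positive even function
\begin{equation}\label{q}
q(\lambda)=\sum_k\tau_k\{\omega(\lambda-\lambda_k)+\omega(\lambda+\lambda_k)\}.
\end{equation}
It satisfies
\begin{equation}\label{qprop}
\omega(\mu)\le\frac{q(\lambda+\mu)}{q(\lambda)}\le\frac1{\omega(\mu)},\qquad\inf_{Q_k}q\ge\frac{\tau_k}c,\qquad\sum_k\sup_{Q_k}q\le cn\int q\le c .
\end{equation}
Let $J$ be the Jackson kernel, that is, the probability density proportional to the product over the coordinates of $\{\sin(rx/2)/\sin(x/2)\}^4$, with $r=\lceil m/8\rceil$. Its degree in each coordinate is at most $m/4$. Its marginals have second moment at most $c/r^2$, so $\int J/\omega\le c$. By Jensen's inequality, $\int J\omega\ge1/c$. We take
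\[
a^*=J*(1/q).
\]
By \eqref{qprop}, $1/(cq)\le a^*\le c/q$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{Wlow}
u^TWu\ge\frac1c\sum_k\frac{u^TF_ku}{\sup_{Q_k}q}\ge\frac{\|u\|_m^2}{c}.
\end{equation}
So $a^*$ is a filter, and $M\preceq cW$ by Lemma \ref{lewis}. On $Q_k$ we have $\tau_ka^*\le c$, and therefore $\int_{Q_k}a^{*2}dF\preceq cM\preceq cW$. Using \eqref{Wlow} again,
\[
\sigma_{a^*}(v)^2\le c\,v^TW^{-1}v=c\max_{u\ne0}\frac{(u^Tv)^2}{u^TWu}\le c\,(\|v\|_m^*)^2 .
\]
Finally, $\max_{|v|=1}\|v\|_m^*=\nu_m^{-1/2}$. The argument uses only the two inequalities of Lemma \ref{lewis}, up to constants. This justifies the remark on working matrices.

\bigskip

\noindent$\bullet$ \textit{Part (iii).} Let $\varepsilon$ be Gaussian with spectral density $f_\varepsilon=q/\int q$, so that $f_\varepsilon\ge nq/c$. Let $C$ be its covariance matrix on $\cI$ and let $x=(u^TX_\bi)_{\bi\in\cI}$. Conditioning on $X$ gives $\mathrm{KL}_m(u)=\frac12\E(x^TC^{-1}x)$.

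Let $\chi$ be a product of smooth compactly supported functions of one variable, equal to one on $[0,1]^L$. Put
\[
\widehat x(\lambda)=\sum_{\bi\in\Z^L}\chi(\bi/m)\,u^TX_\bi\,e^{-\iota\bi^T\lambda},\qquad\widehat\chi(\lambda)=\sum_{\bi\in\Z^L}\chi(\bi/m)e^{-\iota\bi^T\lambda}.
\]
For any real vector $z$ indexed by $\cI$, Parseval's identity and the Cauchy--Schwarz inequality give $(z^Tx)^2\le z^TCz\int|\widehat x|^2/f_\varepsilon$. Hence $x^TC^{-1}x\le\int|\widehat x|^2/f_\varepsilon$. Two summations by parts in each coordinate give $|\widehat\chi|\le cn\omega$. Using $q(\lambda)\ge q(\mu)\omega(\lambda-\mu)$, we obtain
\begin{align}
\mathrm{KL}_m(u)&\le\iint\frac{|\widehat\chi(\lambda-\mu)|^2}{f_\varepsilon(\lambda)}\,d\lambda\;u^TF(d\mu)u\nonumber\\
&\le cn\Big(\int\omega\Big)\int\frac{u^TF(d\mu)u}{q(\mu)}\le c\,u^TMu\le c\|u\|_m^2 .\label{KL}
\end{align}

\bigskip

\noindent$\bullet$ \textit{Part (iv).} The upper bound follows from (i) and (ii). For the lower bound, cut $\cI$ into $N$ parallel slabs that meet $\cJ$ in asymptotically equal parts. On the $j$-th slab let $Y_\bi=\beta_j^TX_\bi+e^{(j)}_\bi$, where the $e^{(j)}$ are independent copies of the field in (iii). This has the form \eqref{model} with $\varepsilon_\bi=(j,e_\bi^{(j)})$.

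Let $u$ be a unit vector with $\|u\|_m^2=\nu_m$, and let $\beta_1,\dots,\beta_N$ be orthonormal and orthogonal to $u$. We compare this model with the one in which $\beta_1$ is replaced by $\beta_1+\epsilon u$, where $\epsilon=c_0\min\{1,\nu_m^{-1/2}\}$ and $c_0\le1$. Both models satisfy Assumption 3.3 with $\Lambda=2$. Only the responses in the first slab are affected, so the divergence is at most $\mathrm{KL}_m(\epsilon u)\le cc_0^2$. For small $c_0$, the total variation distance is at most $1/4$. The two projectors are at distance at least $\epsilon/2$. So for any estimator, $\Pb(\|\widehat P-P\|\ge\epsilon/4)\ge3/8$ in one of the two models.

It remains to show that $\Pb(\ell_m\ge\ell)\ge7/8$ in both models, for $m\ge m_0$ and some $\ell>0$ that does not depend on $F$. The risk is then at least $\ell\epsilon^2/64$. Let $\mu_j$ be the measure that puts mass $1/n_0$ at each $Z_\bi$ with $\bi$ in $\cJ$ and in the $j$-th slab, and let $\widehat\mu_j$ be its Fourier transform. Then $G_m=\iota t\sum_j\beta_j\widehat\mu_j$. In both models the $\beta_j$ are orthogonal and have length at least one, so
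\[
\ell_m\ge\min_{x\in\R^N,\,|x|=1}\int t^2\Big|\sum_jx_j\widehat\mu_j(w)\Big|^2d\gamma(w).
\]
With probability at least $7/8$, $n_0^{-1}\sum(|X_\bi|^2+Y_\bi^2)\le8(d+3)$. Suppose that the minimum above tends to zero along a sequence of such configurations with $m\to\infty$. By tightness, along a subsequence the $\mu_j$ converge weakly to measures $\mu_j^\infty$ such that $\sum x_j\mu_j^\infty=0$ for some unit vector $x$. This is impossible, because the spatial marginals of the $\mu_j^\infty$ are nonzero uniform measures on slabs with disjoint interiors. \proofend

\subsection{Proof of Theorem 3.2}

Since the covariances tend to zero, $F$ has no atoms, and $\max_k\|F_k\|\to0$. For $|u|=1$ we have $\|u\|_m\ge u^T\Sigma u/\max_k\|F_k\|^{1/2}$, so $\nu_m\to\infty$. Let $f_m=nF_k$ on $Q_k$. Then $n^{-1/2}\|u\|_m=\int(u^Tf_mu)^{1/2}$. By Lebesgue's differentiation theorem, $f_m\to f$ almost everywhere. The integrands are bounded in $L^2$, so the integrals converge. Pointwise convergence of seminorms on $\R^d$ is uniform on the unit sphere. This gives the limit of $\nu_m/n$.

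For large $R_0$, the $\vartheta_{\bi\bj}$ of far pairs are bounded below. So \eqref{H} follows from \eqref{dual}, and Lemma \ref{rough} applies. The Gaussian field $X$ is mixing in the sense of ergodic theory, so $(X,\varepsilon)$ is ergodic. Put $\Theta(\theta)=2^L\int_De^{\iota\theta^Ts}ds$. For smooth compactly supported $h$, Lemma \ref{stein} and the mean ergodic theorem, applied on small subcubes, give
\[
T_m(h)\longrightarrow\Theta(\theta)\,\E\nabla_xh(X_{\mathbf 0},\varepsilon_{\mathbf 0})=\Theta(\theta)\,\Sigma^{-1}\E\{X_{\mathbf 0}\,h(X_{\mathbf 0},\varepsilon_{\mathbf 0})\}\quad\text{in }L^2 .
\]
By the first bound of Lemma \ref{rough} and approximation in $L^4$, convergence to the last expression extends to every measurable $h$ with $|h|\le1$. Take $h(x,e)=\varphi_t(x,e)e^{\iota\xi^Tx}$ and use \eqref{nugget}. It follows that $\widetilde G(w)$ converges in $L^2$ to
\begin{equation}\label{Ginf}
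G_\infty(w)=\Theta(\theta)\,\E\big\{(\Sigma^{-1}X_{\mathbf 0}-\iota\xi)\,e^{\iota(\xi^TX_{\mathbf 0}+tY_{\mathbf 0})}\big\}.
\end{equation}
Also $\E|\widetilde G(w)|^2=O(1+|\xi|^2)$ uniformly in $w$. By dominated convergence, $\E\|\widetilde G-G_\infty\|_\gamma^2\to0$.

The second bound of Lemma \ref{rough} shows that the range of $G_\infty$ lies in $\cS$. Suppose that $v\in\cS$ and $v^TG_\infty=0$. Let $\phi$ be the density of $X_{\mathbf 0}$, and let $\overline\varphi_t(x)=\E\varphi_t(x,\varepsilon_{\mathbf 0})$. By continuity we may take $\theta=0$, and then
\[
\int\overline\varphi_t(x)\,\partial_v\{e^{\iota\xi^Tx}\phi(x)\}\,dx=0\qquad\text{for all }\xi\text{ and }t .
\]
Thus the tempered distribution $\phi\,\partial_v\overline\varphi_t$ has zero Fourier transform, and $\partial_v\overline\varphi_t=0$ for all $t$. By Assumption 3.4, $v=0$. So the range of $G_\infty$ is $\cS$.

By \eqref{Delta}, $\|\widehat G-\widetilde G\|_\gamma=O_p(\nu(a)^{-1/2})$. We conclude by Lemma \ref{pert}, with $G_m'=\widehat G$ and $\varrho_m=\nu(a)^{-1/2}$. \proofend

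\subsection{Proof of Theorem 3.3}

\noindent$\bullet$ \textit{Parts (i) and (ii).} By aliasing, $F_k$ is the sum of the $\Phi_j$ with $j\equiv k\pmod m$. Hence
\begin{equation}\label{alias}
\sum_{|j|_\infty<m/2}\sqrt{u^T\Phi_ju}\le\|u\|_m\le\sum_{j\in\Z^L}\sqrt{u^T\Phi_ju}.
\end{equation}
So $\nu_m$ is bounded if $\cN\ne\{0\}$. Part (ii) is trivial if $\cN=\R^d$. Otherwise let $\Pi$ be the projector onto $\cN^\perp$, and put $\varrho_m=\max\{|\Pi u|:\|u\|_m\le1\}$. This is the maximum of $\|v\|_m^*$ over unit vectors $v\in\cN^\perp$.

We claim that $\varrho_m\to0$. Any sequence with $\|u_m\|_m\le1$ is bounded, because $\|u\|_m^2\ge u^T\Sigma u$. By \eqref{alias} and Fatou's lemma, all its limit points lie in $\cN$. This proves the claim. When $\cN=\{0\}$, it says that $\nu_m\to\infty$.

The function $\nabla_x\varphi_t(X(s),\varepsilon(s))$ is bounded by $\Lambda(1+|t|)$, up to a constant, and is continuous in probability in $s$. So the Riemann sums $G_m$ converge in $L^2(\Pb\otimes\gamma)$ to
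\[
G(w)=2^L\int_D\nabla_x\varphi_t(X(s),\varepsilon(s))\,e^{\iota(\xi^TX(s)+\theta^Ts)}ds .
\]
If $v\perp\cS_0$, then $v^TG=0$. Conversely, suppose that $v^TG=0$. Since $G$ is continuous, we may take $\xi=0$ and $t$ rational. Uniqueness of the Fourier transform in $\theta$ then shows that $v\perp\mathcal E(s)$ for almost every $s$. So the range of $G$ is $\cS_0$.

By Fubini's theorem,
\begin{equation}\label{Es}
\Pb(\mathcal E(s)\subset\cS_0)=1
\end{equation}
for almost every $s\in D$. By continuity in probability this holds for every $s\in D$. Thus the range of $G_m$ lies in $\cS_0$ almost surely.

If $\nu(a)\to\infty$, Theorem \ref{th1}(i) and \eqref{Delta} give $\|\widehat G-G_m\|_\gamma=O_p(\nu(a)^{-1/2})$, and Lemma \ref{pert} proves (i). In general, with the filter $a^*$, Theorem \ref{th1} gives $\|\Pi(\widetilde G-G_m)\|_\gamma=O_p(\varrho_m)$. Apply Lemma \ref{pert} to $\Pi\widetilde G$ and $\Pi G$, with threshold $\varrho_m$. This proves (ii).

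\bigskip

\noindent$\bullet$ \textit{Part (iii).} Let $(u_l)$ be an orthonormal basis of $\cN$, and put $\tau_j=\sum_l(u_l^T\Phi_ju_l)^{1/2}$. These numbers are summable and not all zero, and $u^T\Phi_ju\le\tau_j^2|u|^2$ for $u\in\cN$. Define $q$ on $\R^L$ as in \eqref{q}, with centers $2\pi j$ and with $\omega(\lambda)=\prod_l(1+|\lambda_l|)^{-2}$. It is positive, even and integrable. Let $\varepsilon(\cdot)$ be a measurable version of the Gaussian field with spectral density $q$.

Let $\widehat x$ be the Fourier transform of $\chi(s)\,u^TX(s)$. The Fourier transform of $\chi$ is bounded by $c\omega$. The computation in \eqref{KL} gives, for $u\in\cN$,
\[
\E\int\frac{|\widehat x|^2}q\le c\int\frac{u^T\Phi(d\mu)u}{q(\mu)}\le c|u|^2\sum_j\tau_j<\infty .
\]
In particular $\widehat x$ is almost surely integrable, so Fourier inversion holds at every point. As before, the Cauchy--Schwarz inequality gives $x^TC^{-1}x\le c\int|\widehat x|^2/q$ for every $m$. So $\mathrm{KL}_m(u)$ is bounded, and no test between $\beta_1$ and $\beta_1+u$ is consistent. If the $\beta_j$ are chosen with $u\notin\cS$, the two EDR spaces differ.

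\bigskip

\noindent$\bullet$ \textit{Part (iv).} Fix distinct points $s_1,\dots,s_N\in D$. Condition on $\varepsilon$ and on $X(s_1),\dots,X(s_{j-1})$. If $\mathcal E(s_1)+\dots+\mathcal E(s_{j-1})\ne\cS$, choose a nonzero $v\in\cS$ orthogonal to this sum. Since $X(s_j)$ has a conditional density, $\mathcal E(s_j)$ is almost surely not orthogonal to $v$. So the dimension of the sum increases at each step until it reaches $N$. We conclude by \eqref{Es}. \proofend

\subsection{Proof of Corollary 3.4}

In this proof the implied constants may depend on the field and on $p$. Represent each $k$ so that $|k|_\infty\le m/2$. The eigenvalues of $F_k$ are of exact order $(1+|k|)^{-2\alpha-L}$, because the aliased terms add only $O(m^{-2\alpha-L})$. So $\sqrt{\nu_m}\asymp\sum_k(1+|k|)^{-\alpha-L/2}$, which gives the three orders.

\bigskip

\noindent$\bullet$ \textit{Part (i).} On $Q_k$ we have $a_p\asymp(|k|/m)^{2p}$ if $k\ne0$, and $a_p=O(m^{-2p})$ if $k=0$. Hence the eigenvalues of $W$ are of order $m^{-2p}\sum_{k\ne0}|k|^{2p-2\alpha-L}$. This is of order $m^{-2\alpha}$ if $\alpha<L/2$, and of order $m^{-L}\log m$ if $\alpha=p=L/2$. Since $4p\ge2\alpha+L$, we also have $\max_k\|\int_{Q_k}a_p^2\,dF\|=O(m^{-2\alpha-L})$. Thus $\nu(a_p)^{-1}$ is $O(m^{2\alpha-L})$ in the first case and $O((\log m)^{-2})$ in the second.

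\bigskip

\noindent$\bullet$ \textit{Part (ii).} Condition on $(R,\varepsilon)$. The filtered trend is $O(m^{-2p})$ uniformly over the sites. By the orders of $W$ just found, it changes each $U_\bi$ by $O(\nu_m^{-1/2})$. It therefore changes $\widetilde G$ and $\Delta$, through the $U_\bi$, by $O_p(\nu_m^{-1/2})$. For the Gaussian part, apply Lemma \ref{stein} to the functions $f_\bi(\cdot+R(\bi/m))$ and to the translated coordinate functions. This gives $\|\widehat G-G_m\|_\gamma=O_p(\nu_m^{-1/2})$. The rest of the proof of Theorem \ref{th3}(i) uses only the continuity of the covariate field.

\bigskip

\noindent$\bullet$ \textit{Part (iii).} We check \eqref{H} with $R_0=0$. For $0<|s|\le\sqrt L$, restricting the spectral integral to $|\lambda|\le1/|s|$ gives
\[
\mathrm{Var}\big(x^TX(0)+x'^TX(s)\big)\gtrsim|s|^{2\alpha+L}\int_{|\lambda|\le1/|s|}|x+e^{\iota s^T\lambda}x'|^2d\lambda\gtrsim|s|^{2\alpha}(|x|^2+|x'|^2).
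\]
So $\vartheta_{\bi\bj}^{-1}=O(m^{2\alpha}|\bi-\bj|^{-2\alpha})$. Since $2\alpha<L$, the first condition in \eqref{H} holds. The spectral density of the sampled field is $O(m^{-2\alpha}|\lambda|^{-2\alpha-L})$, and $\|W^{-1}\|=O(m^{2\alpha})$. With $p=L$, Parseval's identity gives
\[
\sum_\bj|r_{\bi\bj}|^2=O\Big(\int|\lambda|^{4L-4\alpha-2L}d\lambda\Big)=O(1).
\]
So the second sum in \eqref{H} is $O(nm^{2\alpha})=O(n^2/\nu_m)$. The orders found in (i) are exact, so $\nu(a_L)\asymp\nu_m$, and Lemma \ref{rough} applies.

For smooth compactly supported $h$, Lemma \ref{stein} shows that $T_m(h)$ converges in $L^2$ to $2^L\int_D\nabla_xh(X(s),\varepsilon(s))e^{\iota\theta^Ts}ds$. By Lemma \ref{rough} and approximation in $L^4$, $T_m(h)$ is a Cauchy sequence in $L^2$ for every measurable $h$ with $|h|\le1$. The same approximation applies to the averages without the factor $U_\bi$. By \eqref{nugget} and dominated convergence, $\widetilde G$ converges in $L^2(\Pb\otimes\gamma)$ to some $G$. By Lemma \ref{rough} and \eqref{Delta}, $\widehat G\to G$ in probability and $\|(I_d-P)\widehat G\|_\gamma=O_p(\nu_m^{-1/2})$.

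Thus $\widehat\Gamma\to\Gamma=GG^*$, and the range of $\Gamma$ lies in $\cS$. On the event that $\Gamma$ has rank $N$, the inequality in the proof of Lemma \ref{pert} gives the stated rate. Finally, $\E(U_\bi\mid X_\bi)=\Sigma^{-1}X_\bi$, so $\E G$ is the function $G_\infty$ of \eqref{Ginf}. We showed that $v^TG_\infty\ne0$ for every nonzero $v\in\cS$ under Assumption 3.4. Since $\E\Gamma\succeq G_\infty G_\infty^*$, the range of $\E\Gamma$ is $\cS$. \proofend

\end{document}
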